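# A Dimension-Free Gauss-Newton Based Method for Gradient-Like Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equations $g(x)=0$, where $g$ is bi-Lipschitz on $R^n$ with constants $m\le M$. We call $g$ gradient-like if, for some function $f$ and some $\theta<1$, the increments of $g-\nabla f$ are at most $\theta$ times as long as those of $g$. The class contains the uniformly nonsingular symmetric equations with bounded Jacobian, the Lipschitz strongly monotone equations, and all linear systems without eigenvalues on the imaginary axis. We give a method that uses the constants and the values of $g$, but has no access to $f$. Put $\kappa=M/m$ and $\nu=\pi/(\pi-2\arcsin\theta)$. For fixed $\theta$, the method reduces the residual by a factor $\epsilon$ in $O(\kappa^{2\nu}\ln(1/\epsilon))$ evaluations, up to a power of $\ln\kappa$ and independently of $n$. The bound improves to $O(\kappa^2\ln(1/\epsilon))$ if $g-\nabla f$ is $\theta m$-Lipschitz. Convergence is superlinear if the Jacobian is Hölder continuous at the solution. In high dimension and for $\kappa\ge2$, every deterministic method needs $\Omega(\kappa^{\nu}\ln(1/\epsilon))$ evaluations on this class. For $\theta=1$, no deterministic method has a bound independent of $n$.

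**Key words:** derivative-free method, nonsymmetric equations, global convergence, evaluation complexity, superlinear convergence

## 1 Introduction

A method that sees only the values of a mapping $g$ with Jacobian $J$ can approximate $Jv$ by one difference. It has no such access to $J^Tv$, and hence none to the gradient of $\|g\|^2$. Broyden-like methods can still be made globally convergent [6], [10], but on general equations no deterministic method has a rate independent of the dimension (see Theorem 4.2). Work on derivative-free methods has therefore concentrated on two structures. One is monotonicity (e.g. [16]). The other is symmetry of the Jacobian, for which Li and Fukushima [9] gave a globally and superlinearly convergent Gauss-Newton based BFGS method. Recently Su, Zhang and Zhao [13] proved that a symmetric equation with condition number $\kappa$ on $R^n$ can be solved with $O(\kappa^2\ln(1/\epsilon))$ evaluations, for every $n$ and without a modulus of continuity for $J$.

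Symmetry, however, is fragile. It is lost if the equations are multiplied by unequal weights or a small nonconservative term is added. When the original system is indefinite, the new one is in general not monotone either.

This paper asks how much symmetry is needed. We assume that $g$ is bi-Lipschitz on $R^n$ and that the increments of some gradient mapping $\nabla f$ approximate those of $g$ with relative error at most $\theta$. The method never evaluates $f$ or $\nabla f$. With $\nu=\pi/(\pi-2\arcsin\theta)$, the results are as follows.

1. For every fixed $\theta<1$, a total of $\kappa^{2\nu}\ln(1/\epsilon)$ evaluations suffices, up to a constant and a power of $\ln\kappa$ (Corollary 3.1).
2. If the Lipschitz constant of $g-\nabla f$ is at most a fixed fraction $\theta<1$ of the lower Lipschitz constant of $g$, the order $\kappa^2\ln(1/\epsilon)$ of the symmetric case is retained (Corollary 3.1).
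3. For $\kappa\ge2$ and large $n$, deterministic methods need at least a constant times $\kappa^\nu\ln(1/\epsilon)$ evaluations. For $\theta=1$ they need about $n/2$ evaluations to make any progress, even if $\kappa=1$ (Theorems 4.1 and 4.2).

Thus $\theta=1$ is the exact threshold for deterministic dimension-free solution. Below it the complexity is polynomial in $\kappa$, and its exponent is determined within a factor of two. We do not close this factor. To our knowledge, no dimension-free bound was previously known for this class.

The condition on $g$ is a form of Campanato's nearness of operators [4]. His fixed point argument inverts the nearby operator, which is not available here. Our basic step is the difference step of [9]. As in [13], progress is measured by values of $f$ at two neighbouring points. The new ingredient is the direction of the difference, which is obtained from the past residuals through a fractional sum. Its analysis borrows the frequency-domain multipliers of control theory [15], [8] and Bode's idea of keeping a constant phase margin by a fractional power [1].

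The method and its basic properties are given in Section 2. Global and superlinear convergence are proved in Section 3. Section 4 contains the lower bounds.

## 2 Algorithm and Its Properties

Let $g:R^n\to R^n$, and consider the system

$$g(x)=0. \tag{2.1}$$

Vector norms are Euclidean.

**Assumption A:** (i) There are constants $0<m\le M$ such that

$$m\|x-x'\|\le\|g(x)-g(x')\|\le M\|x-x'\|,\quad \forall x,x'\in R^n. \tag{2.2}$$

(ii) There are a continuously differentiable function $f:R^n\to R$ and a constant $\theta\in[0,1)$ such that $h=g-\nabla f$ satisfies

$$\|h(x)-h(x')\|\le\theta\|g(x)-g(x')\|,\quad \forall x,x'\in R^n. \tag{2.3}$$

(iii) The number $\delta\in[m,M]$ is a Lipschitz constant of $h$.

Condition (iii) is no restriction, since $\delta=M$ is always admissible. We write

$$\kappa=\frac Mm,\qquad \nu=\frac{\pi}{\pi-2\arcsin\theta},\qquad K=\kappa\Big(\frac{\delta}{m}\Big)^{\nu-1}. \tag{2.4}$$

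So $K=\kappa^\nu$ for $\delta=M$, and $K=\kappa$ for $\delta=m$.

**Remark.** (1) Let $g\in C^1$ and $f\in C^2$. Then (i) and (ii) hold if, for all $x$,

$$\|J(x)\|\le M,\qquad \|J(x)^{-1}\|\le 1/m,\qquad \|I-\nabla^2f(x)J(x)^{-1}\|\le\theta .$$

Indeed, $g$ is then a diffeomorphism by Hadamard's theorem, and the last matrix is the Jacobian of $h\circ g^{-1}$. Symmetric equations correspond to $\theta=0$.

(2) Let $g=\Psi\circ\nabla f$, where $\nabla f$ is bi-Lipschitz and $\Psi$ is $L$-Lipschitz and strongly monotone with modulus $\mu$. Corresponding increments $a$ of $g$ and $b$ of $\nabla f$ satisfy

$$\|a-\mu b\|^2\le\|a\|^2-\mu^2\|b\|^2\le(1-\mu^2/L^2)\|a\|^2 .$$

So Assumption A holds with the function $\mu f$. This covers Lipschitz strongly monotone equations. It also covers uniformly nonsingular indefinite gradient systems multiplied by an unknown matrix with positive definite symmetric part.

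(3) If (2.2) holds and $g-\nabla f$ is $\theta m$-Lipschitz with $\theta<1$, then Assumption A holds with $\delta=m$.

(4) Let $g(x)=Ax-b$, where $A$ has no eigenvalue on the imaginary axis. By the inertia theorem [12], there is a symmetric matrix $\Gamma$ such that $\Gamma A+A^T\Gamma$ is positive definite. Then (2.3) holds with some $\theta<1$ for $f(x)=t\,x^T\Gamma x$ and small $t>0$.

We now explain the method. The step in [9] is built from $g(x+\tau g(x))-g(x)\approx\tau J(x)g(x)$. For symmetric $J$ this is a multiple of the gradient of $\|g\|^2$. Under Assumption A it may point the wrong way. For example, if $J$ is a plane rotation through an angle in $(\pi/4,\pi/2)$, then $-Jg$ is an ascent direction of $\|g\|^2$.

Something does survive. For any vector $r$, (2.3) shows that $y=g(x+\tau r)-g(x)$ makes an acute angle with $\nabla f(x+\tau r)-\nabla f(x)$. The latter is the gradient of

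$$f(x+\tau r)-f(x)\approx\tau\, r^T\nabla f(x).$$

So a step along $-y$ pushes the invisible vector $\nabla f(x)$ against a direction $r$ of our choice. We shall choose directions $r_k$, using only values of $g$, for which $\sum_k r_k^T(\nabla f(x_k)-\nabla f(x_{k-1}))$ cannot become very negative. This forces the $r_k$ to be small, and small $r_k$ will mean that $g(x_k)$ follows a prescribed path to zero.

Choose $\alpha\in(0,1)$ such that

$$\sigma=\sin\frac{\pi\alpha}{2}-\theta>0, \tag{2.5}$$

and put

$$\tau=\frac\sigma8,\qquad \beta=\frac4\sigma\Big(\frac{\delta}{M}\Big)^{2\alpha},\qquad N=\bigg\lceil\Big(\frac{10^7\kappa^2}{\sigma^6}\Big(\frac\delta M\Big)^{2\alpha}\Big)^{\frac1{1-\alpha}}\bigg\rceil . \tag{2.6}$$

Let $w_0=1$ and $w_j=w_{j-1}(j-1+\alpha)/j$, so that $\sum_j w_j\zeta^j=(1-\zeta)^{-\alpha}$. We abbreviate $g(x_k)$ as $g_k$.

**Procedure P** (with input $x_0$)

Step 0. Put $q_k=\max\{1-k/N,0\}\,g_0$ for $k\ge0$. Let $r_0=0$ and $k:=0$.

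Step 1. Compute

$$y_k=g\Big(x_k+\frac{\tau}{M}r_k\Big)-g_k,\qquad x_{k+1}=x_k-\frac\tau M y_k. \tag{2.7}$$

Step 2. Let $k:=k+1$. Evaluate $g_k$ and determine $r_k$ from

$$r_k+\beta\sum_{j=0}^{k}w_{k-j}r_j=g_k-q_k. \tag{2.8}$$

Step 3. If $k<2N$, go to Step 1. Otherwise return a point of smallest residual among $x_N,\dots,x_{2N-1}$.

The procedure uses at most $4N$ evaluations beyond $g_0$. To obtain fast local convergence, we precede each call by one trial step of Broyden's method [2]. Outer iterates carry superscripts, and $g^l=g(x^l)$.

**Algorithm 1**

Step 0. Choose $x^0\in R^n$ and $B_0\in R^{n\times n}$. Let $l:=0$.

Step 1. Stop if $g^l=0$. If $B_l$ is nonsingular, let $p_l$ be $-B_l^{-1}g^l$, shortened to length $2\|g^l\|/m$ if it is longer. If $B_l$ is singular, let $p_l$ be a null vector of $B_l$ of that length.

Step 2. Put $y^l=g(x^l+p_l)-g^l$ and

$$B_{l+1}=B_l+\frac{(y^l-B_lp_l)p_l^T}{\|p_l\|^2}. \tag{2.9}$$

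Step 3. If $\|g(x^l+p_l)\|\le\frac12\|g^l\|$, let $x^{l+1}=x^l+p_l$. Otherwise let $x^{l+1}$ be the output of Procedure P with input $x^l$.

Step 4. Let $l:=l+1$ and go to Step 1.

Until the end of the proof of Lemma 3.3, we study one call of Procedure P under Assumption A. Dividing $g$ and $f$ by $M$ does not change the points $x_k$, so we assume $M=1$ and $m=1/\kappa$.

Let $T=2N$. For the analysis only, put $x_k=x_0$ for $k<0$ and $x_k=x_T$ for $k>T$, and define $r_k$ by (2.8) for all $k\ge0$. Write $u_k=\nabla f(x_k)$ and $h_k=h(x_k)$. For any sequence, write $\Delta v_k=v_k-v_{k-1}$. Define

$$X=\sum_{k=1}^T\|\Delta x_k\|^2,\qquad Y=\sum_{k=1}^T\|\Delta q_k\|^2=\frac{\|g_0\|^2}{N},\qquad W=\sum_{k=1}^Tr_k^T\Delta u_k .$$

We will bound $W$ from above and from below.

Introduce the vector polynomials

$$G(\zeta)=\sum_{k=1}^T\Delta g_k\zeta^k,\qquad H(\zeta)=\sum_{k=1}^T\Delta h_k\zeta^k,\qquad Q(\zeta)=\sum_{k=1}^T\Delta q_k\zeta^k,$$

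and the power series $R(\zeta)=\sum_{k\ge0}r_k\zeta^k$. Put $D=1-\zeta$ and $d=|D|$, and use principal values for powers of $D$. The mean over the circle $|\zeta|=1$ is denoted by $\langle\cdot\rangle$, and the conjugate transpose by $^*$.

**Lemma 2.1** *The series $R$ converges for $|\zeta|<1$, and*

$$(D+\beta D^{1-\alpha})R=G-Q. \tag{2.10}$$

*Extend $R$ to $|\zeta|=1$, $\zeta\neq1$, by this formula. Then $\langle d^{1-\alpha}\|R\|^2\rangle$ is finite. For every polynomial $V=\sum_kv_k\zeta^k$ with $v_k\in R^n$,*

$$\sum_k v_k^Tr_k=\langle V^*R\rangle. \tag{2.11}$$

*Moreover,*

$$\sum_{k=1}^T\|\Delta r_k\|^2\le(\sqrt X+\sqrt Y)^2. \tag{2.12}$$

**Proof** Since $g_0=q_0$, equation (2.8) says that $(1+\beta D^{-\alpha})R=(G-Q)/D$ as formal power series. This is (2.10). For $|\zeta|\le1$ and $\zeta\ne1$ we have $|\arg D|\le\pi/2$. Hence $\mathrm{Re}\,D^{\pm\alpha}\ge0$, and

$$|D+\beta D^{1-\alpha}|\ge\max\{d,\ \beta d^{1-\alpha}\}. \tag{2.13}$$

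So $R$ is analytic in the open disc, and $\|R\|$ is at most a constant times $d^{\alpha-1}$. The function $d^{\alpha-1}$ is integrable on the circle, which gives the finiteness claim.

For $|\zeta|=1$ and $0\le t\le1$ we have $|1-t\zeta|\ge\frac12|1-\zeta|$. Cauchy's formula and dominated convergence therefore give $r_k=\langle\zeta^{-k}R\rangle$, and (2.11) follows.

Finally, $DR$ has Taylor coefficients $\Delta r_k$, $k\ge1$, and $\|DR\|\le\|G-Q\|$ by (2.13). Since $\langle\|G\|^2\rangle\le X$ and $\langle\|Q\|^2\rangle=Y$, Parseval's identity yields (2.12). □

The next lemma is the only place where we use that $\nabla f$ is a gradient.

**Lemma 2.2** *We have*

$$\tau W\le\tau^2\|r_T\|^2-\tfrac32X+2Y. \tag{2.14}$$

**Proof** By (2.2) and (2.3), $\nabla f$ is 2-Lipschitz. Hence

$$|f(x+s)-f(x)-\nabla f(x)^Ts|\le\|s\|^2,\quad\forall x,s\in R^n. \tag{2.15}$$

Put

$$s_k=\tau r_k,\qquad z_k=\nabla f(x_k+s_k)-u_k,\qquad \phi_k=f(x_k+s_k)-f(x_k)-u_k^Ts_k .$$

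Then $\phi_0=0$ and $-\phi_T\le\tau^2\|r_T\|^2$. Let $1\le k\le T$. Applying (2.15) at $x_{k-1}+s_{k-1}$ and at $x_{k-1}$, we get

$$\begin{aligned}
\phi_k-\phi_{k-1}&\le(u_{k-1}+z_{k-1})^T(\Delta x_k+\Delta s_k)-u_{k-1}^T\Delta x_k-u_k^Ts_k+u_{k-1}^Ts_{k-1}\\
&\qquad+\|\Delta x_k+\Delta s_k\|^2+\|\Delta x_k\|^2\\
&\le z_{k-1}^T\Delta x_k+z_{k-1}^T\Delta s_k-\tau r_k^T\Delta u_k+3\|\Delta x_k\|^2+2\tau^2\|\Delta r_k\|^2 .
\end{aligned} \tag{2.16}$$

By (2.3), $\|y_{k-1}-z_{k-1}\|\le\theta\|y_{k-1}\|$. Also $\Delta x_k=-\tau y_{k-1}$ and $8\tau=\sigma\le1-\theta$. Therefore

$$z_{k-1}^T\Delta x_k\le-\frac{1-\theta}{\tau}\|\Delta x_k\|^2\le-8\|\Delta x_k\|^2,\qquad z_{k-1}^T\Delta s_k\le2\|\Delta x_k\|\,\|\Delta r_k\| .$$

Summing (2.16) and using (2.12) and $\tau\le1/8$, we obtain

$$\begin{aligned}
\tau W&\le\tau^2\|r_T\|^2-5X+2\sqrt X(\sqrt X+\sqrt Y)+\tfrac1{32}(\sqrt X+\sqrt Y)^2\\
&\le\tau^2\|r_T\|^2-5X+(3X+Y)+\tfrac1{16}(X+Y).
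\end{aligned}$$

This implies (2.14). □

## 3 Global and Superlinear Convergence

We turn to the lower bound for $W$. Define

$$P=\beta\langle d^{1-\alpha}\|R\|^2\rangle,\qquad Z=\beta^{-1}\langle d^{\alpha-1}\|Q\|^2\rangle .$$

The first lemma controls the nonconservative part of $g$. It uses (2.3) for all pairs of iterates, not only for consecutive ones.

**Lemma 3.1** *We have*

$$|\langle H^*R\rangle|\le\Big(\theta+\frac\sigma4\Big)P+\sqrt{PZ}+\frac12\sqrt{\sigma PX}. \tag{3.1}$$

**Proof** For an integer $j\ge1$, the polynomial $(1-\zeta^j)H/D$ has coefficients $h_k-h_{k-j}$. Likewise $(1-\zeta^j)G/D$ has coefficients $g_k-g_{k-j}$. By (2.3) and Parseval's identity,

$$\big\langle|1-\zeta^j|^2d^{-2}\|H\|^2\big\rangle\le\theta^2\big\langle|1-\zeta^j|^2d^{-2}\|G\|^2\big\rangle. \tag{3.2}$$

Let $t>0$. On the unit circle, expansion in a geometric series gives

$$\frac{t}{d^2+t}=\frac{t}{2+t-\zeta-\zeta^{-1}}=\sum_{j=-\infty}^{\infty}c_j\zeta^j,$$

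where $c_j=c_{-j}\ge0$ and $\sum_jc_j=1$. Hence $d^2/(d^2+t)=\sum_{j\ge1}c_j|1-\zeta^j|^2$, and (3.2) yields

$$\Big\langle\frac{\|H\|^2}{d^2+t}\Big\rangle\le\theta^2\Big\langle\frac{\|G\|^2}{d^2+t}\Big\rangle. \tag{3.3}$$

Put $a=(1+\alpha)/2$ and $c=\sin(\pi a)/\pi$, so that $c\le\min\{a,1-a\}$. Euler's beta integral gives

$$d^{\alpha-1}=c\int_0^\infty\frac{t^{a-1}}{d^2+t}\,dt .$$

Let $d_0=\delta^2$, so that $d_0^\alpha/\beta=\sigma/4$ by (2.6). Let $\psi$ be the part of the right-hand side that comes from $0<t\le d_0^2$. Bounding the denominator below by $t$ for $t>d_0^2$, and by $d^2$ for $t\le d_0^2$, we find

$$\psi\le d^{\alpha-1}\le\psi+d_0^{\alpha-1},\qquad d^2\psi\le\min\{d^{1+\alpha},d_0^{1+\alpha}\}\le d_0^{2\alpha}d^{1-\alpha}. \tag{3.4}$$

Integration of (3.3) gives $\langle\psi\|H\|^2\rangle\le\theta^2\langle\psi\|G\|^2\rangle$. By (2.10), $G=DR+\beta D^{1-\alpha}R+Q$. So the triangle inequality and (3.4) give

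$$\langle\psi\|G\|^2\rangle^{1/2}\le(d_0^\alpha+\beta)\sqrt{P/\beta}+\sqrt{\beta Z}.$$

Moreover $\langle\|H\|^2\rangle\le\delta^2X=d_0X$ by Assumption A (iii). Consequently

$$\begin{aligned}
\big(\beta^{-1}\langle d^{\alpha-1}\|H\|^2\rangle\big)^{1/2}&\le\theta\beta^{-1/2}\langle\psi\|G\|^2\rangle^{1/2}+(d_0^\alpha X/\beta)^{1/2}\\
&\le\theta\Big(1+\frac\sigma4\Big)\sqrt P+\theta\sqrt Z+\frac12\sqrt{\sigma X}.
\end{aligned}$$

By the Cauchy-Schwarz inequality, $|\langle H^*R\rangle|$ is at most $\sqrt P$ times the left-hand side. Since $\theta<1$, (3.1) follows. □

**Lemma 3.2** *We have*

$$W\ge\tau\|r_T\|^2-\frac4\sigma Z-\frac14X. \tag{3.5}$$

**Proof** Let $S=\sum_{k=1}^Tr_k^T(\Delta g_k-\Delta q_k)$. Since $u_k=g_k-h_k$, (2.11) gives

$$W=S+\langle Q^*R\rangle-\langle H^*R\rangle. \tag{3.6}$$

We estimate $S$ in two ways. From $|\arg D|\le\pi/2$ and (2.5), we have $\mathrm{Re}\,D\ge0$ and

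$$\mathrm{Re}\,D^{1-\alpha}\ge d^{1-\alpha}\cos\frac{(1-\alpha)\pi}{2}=(\theta+\sigma)d^{1-\alpha}.$$

So (2.10) and (2.11) give

$$S=\big\langle\mathrm{Re}(D+\beta D^{1-\alpha})\,\|R\|^2\big\rangle\ge(\theta+\sigma)P. \tag{3.7}$$

Next let $R_T=\sum_{k\le T}r_k\zeta^k$. The Taylor coefficients of $(D+\beta D^{1-\alpha})R_T$ and of $G-Q$ agree up to order $T$. As $r_0=0$, it follows that

$$S=\sum_{k=1}^Tr_k^T\Delta r_k+\beta\big\langle\mathrm{Re}\,D^{1-\alpha}\,\|R_T\|^2\big\rangle\ge\frac12\|r_T\|^2. \tag{3.8}$$

Combine (3.7) and (3.8) with weights $1-\sigma/4$ and $\sigma/4$. Since $\theta+\sigma\le1$, this gives

$$S\ge\tau\|r_T\|^2+\Big(\theta+\frac{3\sigma}{4}\Big)P.$$

We insert this bound, (3.1) and $|\langle Q^*R\rangle|\le\sqrt{PZ}$ into (3.6), and get

$$W\ge\tau\|r_T\|^2+\frac\sigma2P-2\sqrt{PZ}-\frac12\sqrt{\sigma PX}.$$

Now (3.5) follows from $2\sqrt{PZ}\le\sigma P/4+4Z/\sigma$ and $\frac12\sqrt{\sigma PX}\le\sigma P/4+X/4$. □

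**Lemma 3.3** *The output $x_+$ of Procedure P satisfies $\|g(x_+)\|\le\frac12\|g_0\|$.*

**Proof** Multiply (3.5) by $\tau$ and compare with (2.14). The terms in $r_T$ cancel, and we get $(\frac32-\frac\tau4)X\le2Y+\frac12Z$. In particular,

$$X\le2Y+\tfrac12Z. \tag{3.9}$$

To estimate $Z$, note that $\|Q\|\le\|g_0\|$ on the circle. Note also that $d\ge2|\omega|/\pi$ for $\zeta=e^{i\omega}$ with $|\omega|\le\pi$. Treating $d>1/N$ and $d\le1/N$ separately, we obtain

$$\beta Z\le N^{1-\alpha}Y+\frac{\|g_0\|^2}{\pi}\int_0^{\pi/(2N)}\Big(\frac{2\omega}{\pi}\Big)^{\alpha-1}d\omega=\Big(1+\frac1{2\alpha}\Big)\frac{\|g_0\|^2}{N^\alpha}\le\frac{2\|g_0\|^2}{\sigma N^\alpha}.$$

The last inequality uses $\sigma\le\min\{1,\pi\alpha/2\}$. By (2.6), $N^{1-\alpha}\ge\beta$, so $Y\le\|g_0\|^2/(\beta N^\alpha)$. Hence (3.9) gives

$$X\le\frac{3\|g_0\|^2}{\sigma\beta N^\alpha}. \tag{3.10}$$

By (2.7) and the first inequality in (2.2), $\|\Delta x_{k+1}\|\ge\tau^2\|r_k\|/\kappa$ for $0\le k<T$. Thus

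$$\sum_{k=0}^{T-1}\|r_k\|^2\le\kappa^2\tau^{-4}X. \tag{3.11}$$

The weights $w_j$ are positive, and

$$\sum_{j=0}^{T-1}w_j=\prod_{j=1}^{T-1}\Big(1+\frac\alpha j\Big)\le(eT)^\alpha\le6N^\alpha .$$

Since $\delta\ge1/\kappa$, (2.6) gives $N\ge\kappa^2$ and $\beta\ge\kappa^{-2\alpha}$. So $\beta N^\alpha\ge1$. Young's convolution inequality, applied to (2.8), now gives

$$\sum_{k=0}^{T-1}\|g_k-q_k\|^2\le49\beta^2N^{2\alpha}\sum_{k=0}^{T-1}\|r_k\|^2 .$$

Recall that $q_k=0$ for $k\ge N$. By (3.10), (3.11) and (2.6), we conclude that

$$\|g(x_+)\|^2\le\frac1N\sum_{k=N}^{2N-1}\|g_k\|^2\le\frac{147\beta\kappa^2}{\sigma\tau^4N^{1-\alpha}}\|g_0\|^2\le\frac{147\cdot4\cdot8^4}{10^7}\|g_0\|^2\le\frac14\|g_0\|^2. \qquad\square$$

We now drop the normalization $M=1$ and state the global convergence theorem. It does not require $g$ to be differentiable.

**Theorem 3.1** *Let Assumption A hold, and let the parameters satisfy (2.5) and (2.6). Then (2.1) has a unique solution $x^*$. For all $x^0$ and $B_0$, the iterates of Algorithm 1 satisfy*

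$$m\|x^l-x^*\|\le\|g^l\|\le2^{-l}\|g^0\|. \tag{3.12}$$

*Each iteration uses at most $4N+1$ evaluations of $g$, where $N$ does not depend on $n$.*

**Proof** By Step 3 and Lemma 3.3, every iteration at least halves the residual. By (2.2), the sequence either stops at a solution or is a Cauchy sequence whose limit is a solution. Uniqueness and the first inequality in (3.12) also follow from (2.2). □

**Corollary 3.1** *Let Assumption A hold. Put $\Lambda=2+\ln(\delta/m)$ and take $\alpha=1-(1-1/\Lambda)/\nu$. For $0<\epsilon\le\frac12$, Algorithm 1 finds a point with $\|g(x)\|\le\epsilon\|g^0\|$ within*

$$\Big(\frac{C\Lambda}{1-\theta}\Big)^{12\nu}K^2\ln\frac1\epsilon \tag{3.13}$$

*evaluations, where $C$ is an absolute constant and $K$ is given by (2.4). In particular, with constants depending only on $\theta$, the number of evaluations is*

*(i) $O\big(\kappa^{2\nu}(2+\ln\kappa)^{12\nu}\ln(1/\epsilon)\big)$ in general;*

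*(ii) $O\big(\kappa^2\ln(1/\epsilon)\big)$ if $\delta=m$, and hence if $g-\nabla f$ is $\theta m$-Lipschitz.*

**Proof** Let $\alpha_0=1-1/\nu$, so that $\sin(\pi\alpha_0/2)=\theta$. Then $\alpha=(1-1/\Lambda)\alpha_0+1/\Lambda$. By concavity of the sine, $\sigma\ge(1-\theta)/\Lambda$, so (2.5) holds. Since $\Lambda\ge2$,

$$\frac1{1-\alpha}\le\nu\Big(1+\frac2\Lambda\Big)\le2\nu .$$

The number rounded up in (2.6) is therefore

$$\Big(\frac{10^7}{\sigma^6}\Big)^{\frac1{1-\alpha}}\kappa^2\Big(\frac\delta m\Big)^{\frac2{1-\alpha}-2}\le\Big(\frac{10^7\Lambda^6}{(1-\theta)^6}\Big)^{2\nu}K^2\Big(\frac\delta m\Big)^{4\nu/\Lambda}.$$

The last factor is at most $e^{4\nu}$, so Theorem 3.1 gives (3.13). Statements (i) and (ii) are the cases $\delta=M$ and $\delta=m$. □

For superlinear convergence we use the same local condition as [9].

**Assumption B:** $g$ is differentiable near $x^*$, and its Jacobian satisfies $\|J(x)-J(x^*)\|\le M_1\|x-x^*\|^\gamma$ there, for some $M_1,\gamma>0$.

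The proof of the next theorem is the usual argument for Broyden's update [3].

**Theorem 3.2** *Let the conditions of Theorem 3.1 and Assumption B hold, and suppose that Algorithm 1 does not stop. Then Procedure P is called only finitely often, and $\{x^l\}$ converges to $x^*$ superlinearly.*

**Proof** Put $J_*=J(x^*)$, $E_l=B_l-J_*$ and $\eta_l=\|y^l-J_*p_l\|/\|p_l\|$. By (3.12) and Step 1, the segment from $x^l$ to $x^l+p_l$ lies within distance $3\cdot2^{-l}\|g^0\|/m$ of $x^*$. So $\eta_l=O(2^{-\gamma l})$. By (2.9),

$$E_{l+1}=E_l\Big(I-\frac{p_lp_l^T}{\|p_l\|^2}\Big)+\frac{(y^l-J_*p_l)p_l^T}{\|p_l\|^2}.$$

The two terms are orthogonal in the Frobenius inner product, whence

$$\|E_{l+1}\|_F^2=\|E_l\|_F^2-\frac{\|E_lp_l\|^2}{\|p_l\|^2}+\eta_l^2 .$$

Summation shows that $\|E_lp_l\|/\|p_l\|\to0$.

If $p_l$ is a shortened step or a null vector, then $\|B_lp_l\|\le\|g^l\|=\frac m2\|p_l\|$. Since $\|J_*p_l\|\ge m\|p_l\|$ by (2.2), this implies $\|E_lp_l\|\ge\frac m2\|p_l\|$, which can occur only finitely often. For all large $l$ we thus have $B_lp_l=-g^l$, and

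$$\|g(x^l+p_l)\|=\|(y^l-J_*p_l)-E_lp_l\|=o(\|p_l\|)=o(\|g^l\|).$$

So the trial step is eventually always accepted, and (2.2) gives $\|x^{l+1}-x^*\|=o(\|x^l-x^*\|)$. □

## 4 Lower Bounds

In this section we show that the exponent of $\kappa$ has to grow like $\nu$, and that the condition $\theta<1$ cannot be relaxed. Linear equations suffice for both purposes. The proofs follow a known route. One reduces to Krylov subspaces as in [11], passes to uniform polynomial approximation as in [7], and uses potential theory as in [5].

A *deterministic method* starts at $x_0=0$ and chooses each $x_{j+1}$ as an arbitrary function of $g(x_0),\dots,g(x_j)$ and of the constants in Assumption A. Its output is counted as one of the points $x_j$. Let $\Pi_s$ be the set of real polynomials $p$ of degree at most $s$ with $p(0)=1$.

**Lemma 4.1** *Let $A\in R^{n\times n}$ be nonsingular, $\|b\|=1$ and $\rho>0$, and let $L$ be a positive integer. Suppose that $\|p(A)b\|\ge\rho$ for all $p\in\Pi_{2L}$. Then for every deterministic method there is an orthogonal matrix $U$ such that, on $g(x)=UAU^Tx-b$, the method has $\|g(x_j)\|\ge\rho$ for $0\le j\le L$.*

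**Proof** Let $\mathcal K_j(A)=\mathrm{span}\{b,Ab,\dots,A^{j-1}b\}$, with $\mathcal K_0(A)=\{0\}$. The hypothesis and the nonsingularity of $A$ imply $\dim\mathcal K_j(A)=j$ for $j\le2L+1$.

We construct matrices $A_j=U_jAU_j^T$, with $U_j$ orthogonal and $U_jb=b$, such that the points $x_0,\dots,x_j$ produced on $A_jx-b$ lie in $\mathcal K_{2j}(A_j)$. Take $A_0=A$.

Given $A_j$ with $j<L$, let $x_{j+1}$ be the next point. Choose an orthogonal matrix $V$ that fixes $\mathcal K_{2j+1}(A_j)$ pointwise and satisfies $x_{j+1}\in V\mathcal K_{2j+2}(A_j)$. Put $A_{j+1}=VA_jV^T$. This matrix agrees with $A_j$ on $\mathcal K_{2j}(A_j)$, so the method produces the same points $x_0,\dots,x_{j+1}$. They lie in $V\mathcal K_{2j+2}(A_j)=\mathcal K_{2j+2}(A_{j+1})$.

In the end, each residual $A_Lx_j-b$ equals $-U_Lp(A)b$ for some $p\in\Pi_{2L}$. □

**Lemma 4.2** *Let $v\ge0$ be continuous and subharmonic on the complex plane, and put $v_*(t)=\max_{|\lambda|=t}v(\lambda)$. Let $0\le\theta<1$ and $0<t_1\le t_2$. Suppose that $v(\lambda)=0$ whenever $t_1\le|\lambda|\le t_2$ and $|\mathrm{Im}\,\lambda|\le\theta|\lambda|$. Then, with $\nu$ as in (2.4),*

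$$v_*(t_1)\le8\,(t_1/t_2)^\nu\,v_*(t_2). \tag{4.1}$$

**Proof** The function $v_*$ is nondecreasing, so we may assume $(t_2/t_1)^\nu>8$. On the upper half of the unit disc, the function

$$\chi(\xi)=\frac2\pi\arg\frac{1+\xi}{1-\xi}$$

is harmonic, equals 1 on the open semicircle, and satisfies $0\le\chi(\xi)\le\frac4\pi\arctan|\xi|\le\frac4\pi|\xi|$.

Let $\vartheta=\arcsin\theta$. The map $\xi=(e^{-i\vartheta}\lambda)^\nu$ takes the region $t_1<|\lambda|<t_2$, $\vartheta<\arg\lambda<\pi-\vartheta$ onto an upper half annulus. Since $v$ vanishes on the straight sides of this region, the maximum principle gives

$$v(\lambda)\le v_*(t_2)\,\chi(\xi/t_2^\nu)+v_*(t_1)\,\chi(t_1^\nu/\bar\xi)$$

there. The reflected region is treated in the same way. On the circle of radius $t=2^{1/\nu}t_1$ we obtain

$$v_*(t_1)\le v_*(t)\le\frac8\pi\Big(\frac{t_1}{t_2}\Big)^\nu v_*(t_2)+\frac2\pi v_*(t_1).$$

Since $8/(\pi-2)<8$, (4.1) follows. □

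**Theorem 4.1** *Let $0\le\theta<1$, $0<m\le\delta\le M$ and $M\ge2m$. Let $L$ be a positive integer and $n\ge(2L+2)^2$. For every deterministic method there is an affine mapping $g$ on $R^n$, with $g(0)\ne0$, which satisfies Assumption A with these constants and for which*

$$\|g(x_j)\|\ge e^{-384L/K}\|g(x_0)\|,\qquad 0\le j\le L. \tag{4.2}$$

*Hence a deterministic method that reduces the residual by the factor $\epsilon$ on this class in every dimension needs $L\ge K\ln(1/\epsilon)/384$.*

**Proof** Consider the compact set of complex numbers

$$\Sigma=\{\lambda:\ m\le|\lambda|\le\delta,\ |\mathrm{Im}\,\lambda|\le\theta|\lambda|\}\cup[-M,-\delta]\cup[\delta,M].$$

Let $s=2L$ and $p\in\Pi_s$. Put $E=\max_\Sigma|p|$ and $v=\max\{\ln(|p|/E),0\}$.

Bernstein's inequality (see [14]) states that a polynomial of degree at most $s$ which is bounded by 1 on $[-1,1]$ is bounded by $(|\xi|+|\xi^2-1|^{1/2})^s$ at every complex $\xi$. We have $[M/2,M]\subset\Sigma$, and $\xi=(4\lambda-3M)/M$ satisfies $|\xi|\le7$ for $|\lambda|=M$. So $v_*(M)\le s\ln15\le3s$.

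Apply Lemma 4.2 to the radii $\delta,M$ with $\theta$ replaced by 0, and then to the radii $m,\delta$. This gives

$$\ln\frac1E\le v(0)\le v_*(m)\le64\Big(\frac m\delta\Big)^\nu\frac\delta M\cdot3s=\frac{384L}{K}.$$

Thus $\max_\Sigma|p|\ge\rho$ for all $p\in\Pi_s$, where $\rho=e^{-384L/K}$.

The integral $\int|p|^2d\mu$ is convex in $p$, and it is linear and continuous in $\mu$ on the weakly compact convex set of probability measures on $\Sigma$. By the minimax theorem, there is such a measure with $\int|p|^2d\mu\ge\rho^2$ for all $p\in\Pi_s$. These integrals depend only on the means of $\mathrm{Re}(\lambda^i\bar\lambda^j)$, $0\le i\le j\le s$, one of which is constant. By Carathéodory's theorem, we may assume that $\mu$ has at most $(s+1)(s+2)/2$ atoms $\lambda_i$, with weights $\mu_i$.

Let $A$ be block diagonal with blocks

$$\begin{pmatrix}\mathrm{Re}\,\lambda_i&-\mathrm{Im}\,\lambda_i\\ \mathrm{Im}\,\lambda_i&\mathrm{Re}\,\lambda_i\end{pmatrix},$$

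and let $b$ have the corresponding components $(\sqrt{\mu_i},0)^T$. Complete $A$ by diagonal entries $M$, and $b$ by zeros, to reach dimension $n$. Then $\|b\|=1$ and $\|p(A)b\|^2=\int|p|^2d\mu\ge\rho^2$ for $p\in\Pi_s$.

The singular values of $A$ lie in $[m,M]$. Its skew-symmetric part $A'$ satisfies $\|A'x\|\le\theta\|Ax\|$ and $\|A'\|\le\delta$. So $Ax-b$ satisfies Assumption A with $f(x)=\frac12x^TAx$, and the same is true after any orthogonal similarity. Lemma 4.1 now gives (4.2). □

**Theorem 4.2** *Let $n>2L$. For every deterministic method there is an affine mapping $g$ on $R^n$ which satisfies (2.2) and (2.3) with $m=M=1$ and $\theta=1$, and for which $\|g(x_j)\|\ge\|g(x_0)\|>0$ for $0\le j\le L$.*

**Proof** Let $A$ be the cyclic shift of the coordinates and let $b$ be the first unit vector. For $p\in\Pi_{2L}$, the first component of $p(A)b$ is 1. Apply Lemma 4.1 with $\rho=1$, and take $f=0$. □

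In this example $g-\nabla f$ is exactly $m$-Lipschitz. So the restriction $\theta<1$ is sharp in both parts of Corollary 3.1.

We end with some remarks on what remains open. For fixed $\theta<1$ and $\kappa\ge2$, Corollary 3.1 and Theorem 4.1 place the deterministic dimension-free complexity between $K\ln(1/\epsilon)$ and $K^2\ln(1/\epsilon)$, up to constants and logarithmic factors. At $\theta=0$ this is the familiar squaring of the condition number by Gauss-Newton methods. Our results show that asymmetry costs no more than the same squaring, but they do not decide whether the squaring is necessary.

Assumption A is imposed on all of $R^n$, as in the whole-space theorem of [13], whereas [9] works near a level set. Also, we have counted only evaluations of $g$. Procedure P stores all the vectors $r_k$, its constants are large and have not been optimized, and we make no claim about its practical performance.
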